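# The Number of Weight Classes in Universal Symmetry Networks

Claude

*Autonomous unpublished manuscript*

Let Γ be any group of permutations of $d$ binary inputs, with $M$ orbits on $\{0,1\}^d$. We show that $\Theta(M/d)$ weight classes are necessary and sufficient for a threshold network with symmetry group Γ to be able to compute all Γ-invariant Boolean functions. The constants are absolute, and the depth, number of nodes and precision of the weights are unrestricted. In particular, a bounded number of weight classes suffices for all $2^{d+1}$ symmetric functions. When $W$ is at least a constant times $d^3$, we also determine, up to constants and for every group, the largest VC dimension of such networks with $W$ weight classes on binary inputs, and hence the worst-case sample size.

## 1. INTRODUCTION

Shawe-Taylor (1995) bounded the sample size needed to train a threshold network whose weights are tied into classes. For $W$ weight classes and $N$ computational nodes, his estimates give a Vapnik–Chervonenkis (VC) dimension of

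$$O(W\log N).$$

His motivating examples are symmetry networks, whose classes are the orbits of a group. He suggested that networks with tied weights might be a good place to look for large growth functions.

Without ties, Maass (1994) attained the order $W\log W$, using methods of Nechiporuk (1964) and Lupanov (1973). For group convolutional ReLU networks, Petersen and Sepliarskaia (2022) and Sepliarskaia *et al.* (2024) proved lower bounds containing the logarithm of the group order. Their networks have a real input for each group element. In all these results, therefore, the information held by one weight is logarithmic in the number of weights and inputs.

We ask how much a weight class can hold when the inputs are binary and the group Γ is prescribed. An invariant function is a table of $M$ bits, one for each orbit of input vectors. Babai *et al.* (1992) showed that these functions have circuits of size polynomial in $M$. A symmetry network with one hidden node for each input vector computes them all with $O(Md)$ weight classes. Recently Bhattacharyya (2026) counted orbits of gates in networks for sets and graphs, obtaining simulations whose overhead is nearly linear in the input length.

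We prove that the right number of weight classes is $\Theta(M/d)$ for every permutation group. Thus a class can hold a number of bits proportional to the *number of inputs*, and no more. For the trivial group this is the classical order $2^d/d$. For the symmetric group it is a constant, where table look-up gives $d/\log d$. We also show that $\log N$ in Shawe-Taylor's bound can be replaced by $\log(W\omega)$, where $\omega$ is the largest size of an orbit of input vectors. Once $W\ge Cd^3$, the only further improvement possible in terms of Γ and $W$ is the trivial bound $M$.

These results concern the best architecture for a given group. Our networks can be deep, have very many nodes, and use weights of high precision. We make no claim about training them.

Section 2 states the results and Section 3 lists the theorems we quote. Section 4 contains the counting arguments and Section 5 the constructions. They are combined in Section 6, and Section 7 raises some questions.

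## 2. DEFINITIONS AND MAIN RESULTS

### 2.1. *Symmetry Networks on Binary Inputs*

Let $d\ge2$ and $Q=\{0,1\}^d$. A group $\Gamma\le S_d$ acts on $Q$ by $(gx)_i=x_{g^{-1}i}$. It need not be transitive. For an invariant set $X\subseteq Q$, let $M(X)$ be the number of orbits in $X$. Put

$$M=M(Q),\qquad \omega=\max_{x\in Q}|\Gamma x|.$$

The number $|x|$ of ones in $x$ is invariant, so $M\ge d+1$. We write $[P]$ for the truth value of $P$. Logarithms have base 2, and all implied constants are absolute.

A *Γ-network* is a feedforward network of linear threshold nodes, with $d$ inputs and one output, together with a group of automorphisms that fixes the output and induces Γ on the inputs. Thresholds are treated as weights on connections from a fixed constant input. The orbits of connections are the *weight classes*, and a *state* assigns one real number to each class. These are the single output symmetry networks of Shawe-Taylor (1995). Every state computes an invariant function.

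A Γ-network is *universal on* a nonempty invariant set $Y$ if every invariant function $Y\to\{0,1\}$ is computed in some state. Let $U(Y)$ be the least number of weight classes in such a network. Finally, put

$$\kappa(Y)=\max_X\frac{M(X)}{\log(2|X|)},$$

where $X$ ranges over the nonempty invariant subsets of $Y$.

### 2.2. *Main Results*

In each statement $C$ denotes a suitable absolute constant.

**THEOREM 2.1.** *For every $\Gamma\le S_d$,*

$$\frac{M}{d+1}\le U(Q)\le C\,\frac Md .$$

**THEOREM 2.2.** *For every $\Gamma\le S_d$ and every nonempty invariant $Y\subseteq Q$,*

$$\kappa(Y)\le U(Y)\le C\,(\kappa(Y)+d^3).$$

**THEOREM 2.3.** *Every Γ-network with at most $W$ weight classes has VC dimension at most $\min\{M,\,2W\log(4W\omega)\}$ on $Q$. For every Γ and every $W\ge Cd^3$, some such network has VC dimension*

$$\Omega\big(\min\{M,\;W\log(W\omega)\}\big).$$

For the symmetric group we can also say how many nodes it takes to save weight classes.

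**THEOREM 2.4.** *Let $d$ be sufficiently large and $N\ge d$. Among $S_d$-networks that are universal on $Q$ and have at most $N$ computational nodes, the least number of weight classes is*

$$\Theta\!\left(1+\frac{d}{\log d+\log N/\log d}\right).$$

## 3. THEORETICAL BACKGROUND

### 3.1. *PAC Learning*

A learner receives independent examples from an unknown distribution, labelled by an unknown member of a known class. With probability at least $1-\delta$ it must return a hypothesis, not necessarily in the class, with error at most $\varepsilon$.

**THEOREM 3.1** (Ehrenfeucht *et al.*, 1989; Hanneke, 2016). *For a finite class of VC dimension $V\ge2$, and for $\varepsilon\le1/8$ and $\delta\le1/100$, the optimal sample size is $\Theta((V+\log(1/\delta))/\varepsilon)$.*

For these $\varepsilon,\delta$ and $W\ge Cd^3$, Theorem 2.3 therefore gives the optimal sample size for the hardest Γ-network with at most $W$ weight classes on binary inputs:

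$$\Theta\!\left(\frac{\min\{M,\,W\log(W\omega)\}+\log(1/\delta)}{\varepsilon}\right).$$

### 3.2. *Previous Results*

By Sauer's (1972) lemma, a threshold node with $k$ weights, including its threshold, computes at most $(A+1)^k$ functions on $A$ input vectors. We need three further results.

**THEOREM 3.2** (Bellare and Rompel, 1994). *Let $k\ge4$ be even, and let $Z$ be a sum of $k$-wise independent variables in $[0,1]$, with $\mathbb EZ=\mu$. For $a>0$,*

$$\Pr(|Z-\mu|\ge a)\le 8\big((k\mu+k^2)/a^2\big)^{k/2}.$$

**THEOREM 3.3** (Maróti, 2002). *A primitive subgroup of $S_m$ that does not contain the alternating group $A_m$ has order less than $50\,m^{\sqrt m}$.*

**THEOREM 3.4** (see Dixon and Mortimer, 1996, Theorem 5.2B). *Let $d>8$ and $1\le k\le d/4$. A subgroup of $S_d$ of index less than $\binom dk$ contains all even permutations fixing pointwise some set of fewer than $k$ points.*

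We also use the elementary fact that passing to a subgroup of index $j$ multiplies the number of orbits by at most $j$.

## 4. THE GROWTH FUNCTION ON INVARIANT SETS

The first lemma is Shawe-Taylor's count of state sequences, applied to a sample that is closed under the group.

**LEMMA 4.1.** *Consider a Γ-network with $W$ weight classes and a nonempty invariant set $X$. If the stabiliser of each computational node has at most $A$ orbits on $X$, then the network computes at most $(A+1)^W$ functions on $X$. In particular, it computes at most $(2|X|)^W$.*

*Proof.* Automorphisms preserve the length of the longest path ending at a node, so we may order the orbits of nodes by this length. Node $gv$ has the same value on $gx$ as node $v$ has on $x$. Hence the values of $v$ on $X$ determine those of its whole orbit.

Fix the values on $X$ of all earlier orbits, and suppose that $k$ weight classes enter $v$. Add up the incoming values within each class. Then $v$ is a threshold node with $k$ weights applied to these sums. The sums are constant on the orbits of the stabiliser of $v$, so there are at most $(A+1)^k$ possibilities for $v$. Multiplying over the orbits of nodes gives the result. ∎

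If a small set could contain most of the orbits, Lemma 4.1 would rule out Theorem 2.1. The next lemma shows that this happens for no group. It combines the commuting actions of $S_d$ and the unitary group, familiar from Schur–Weyl duality, with an estimate of the kind used in uncertainty principles (Donoho and Stark, 1989).

**LEMMA 4.2.** *Every nonempty invariant set $X$ satisfies*

$$M(X)\le 36\,M\,\frac{\log(2|X|)}{d}.$$

*Proof.* Identify $\mathbb C^Q$ with $(\mathbb C^2)^{\otimes d}$. The invariant vectors form a space $V$ of dimension $M$. Those supported on $X$ form a subspace $V_X$ of dimension $M(X)$. We find many independent copies of $V_X$ in $V$.

Put $t=\log(2|X|)\ge1$ and $\rho=3\sqrt{t/d}$. Let $\Lambda$ consist of the points of $\rho(\mathbb Z+i\mathbb Z)$ with real and imaginary parts in $[0,1/2]$. Then $|\Lambda|\ge1/(4\rho^2)=d/(36t)$. For $\zeta\in\Lambda$ define the unitary matrix

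$$B_\zeta=\frac1{\sqrt{1+|\zeta|^2}}\begin{pmatrix}1&-\bar\zeta\\ \zeta&1\end{pmatrix}.$$

Since $B_\zeta^{\otimes d}$ commutes with permutations of the factors, it maps $V_X$ into $V$.

The off-diagonal entries of $B_\zeta^*B_\eta$ have modulus

$$\sigma=\frac{|\zeta-\eta|}{\sqrt{(1+|\zeta|^2)(1+|\eta|^2)}},\qquad \tfrac23|\zeta-\eta|\le\sigma\le\tfrac1{\sqrt2}.$$

So all four entries have modulus at most $\sqrt{1-\sigma^2}\le\exp(-\frac29|\zeta-\eta|^2)$. If $\zeta-\eta=\rho\nu\ne0$, every entry of the $d$th tensor power has modulus at most $e^{-2t|\nu|^2}$. Unit vectors $u,v\in V_X$ have $\ell_1$-norm at most $\sqrt{|X|}$, and therefore

$$|\langle B_\zeta^{\otimes d}u,\;B_\eta^{\otimes d}v\rangle|\le 2^{t-1}e^{-2t|\nu|^2}\le e^{-2|\nu|^2}.$$

The sum of the last expression over nonzero Gaussian integers $\nu$ is $(\sum_{j\in\mathbb Z}e^{-2j^2})^2-1<0.7$. Thus unit vectors chosen one from each space $B_\zeta^{\otimes d}V_X$ always have a strictly diagonally dominant Gram matrix. The sum of these spaces is direct, and $|\Lambda|M(X)\le M$. ∎

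**LEMMA 4.3.** *If $1\le s\le\sqrt\omega$, at least $M/(2ds^2)$ orbits have size at least $s$.*

*Proof.* Writing $\oplus$ for addition modulo 2, we have $|\Gamma(x\oplus y)|\le|\Gamma x|\,|\Gamma y|$. In particular, changing one bit multiplies the orbit size by at most $d$. On a path from $0$ to a string with orbit size $\omega$ we therefore meet a string $z$ with $s^2\le|\Gamma z|\le ds^2$.

Suppose that $B$ orbits have size at least $s$, and choose representatives for them. If $|\Gamma y|<s$, then $|\Gamma(y\oplus z)|\ge s$. Hence $y\oplus z=gy'$ for a representative $y'$, and $g^{-1}y=y'\oplus g^{-1}z$. There are at most $Bds^2$ strings of the latter form, so $M\le B+Bds^2$. ∎

**LEMMA 4.4.** *If $H\le S_d$ has index at most $N$ and has $A$ orbits on $Q$, then $\log A=O(\log d+\log N/\log d)$.*

*Proof.* We may assume that $d$ is large. If $\log N\le\sqrt d$, put $k=\lfloor2\log N/\log d\rfloor+1\le\sqrt d$. Then $\binom dk\ge d^{k/2}>N$, and Theorem 3.4 gives $A\le2^k(d+1)$.

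Otherwise put $t=\lfloor\frac13\log d\rfloor$. On $Q^t$ the group $H$ has at least $A^t$ orbits, while $S_d$ has at most $(d+1)^{2^t}\le N$. Hence $A^t\le N^2$. ∎

## 5. CONSTRUCTION OF UNIVERSAL NETWORKS

### 5.1. *Programs*

A *program* is a list of Boolean functions on $Q$, beginning with the coordinates. Each further step chooses a subgroup $H\le\Gamma$, earlier functions $f_1,\dots,f_k$ and elements $g_1,\dots,g_k\in\Gamma$, and appends

$$f(x)=\Big[\,\theta+\sum_{j=1}^k w_j\,\mathop{\mathrm{avg}}_{h\in H}f_j(g_jhx)\ge0\,\Big].\tag{1}$$

This step has *cost* $k+1$. The numbers $\theta,w_j$ are its weights. The following translation uses the description of nodes by cosets (see Shawe-Taylor, 1993).

**LEMMA 5.1.** *Suppose that a program has total cost $c$ and that its last step uses $H=\Gamma$. There is a Γ-network with at most $c$ weight classes which, for every choice of the program's weights, computes the last function in some state. It has $|\Gamma:H|$ nodes for each step.*

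*Proof.* The function (1) is $H$-invariant. Give it one node for each coset $aH$, computing $f(a^{-1}x)$. For the coordinate $x_i$, take $H$ to be the stabiliser of $i$ and identify $aH$ with input $a(i)$. The group acts by left multiplication.

Let $H_j$ be the subgroup belonging to $f_j$. The $j$th term of (1) connects the nodes $ah^{-1}g_j^{-1}H_j$ to the node $aH$. As $a$ and $h$ vary, these connections form the single orbit of $(g_j^{-1}H_j,H)$. For fixed $a$, each source node occurs equally often, so one common weight produces the average. If two terms give the same orbit, add their weights. The threshold needs one more class. ∎

With $H$ trivial, we can apply any ordinary threshold circuit to earlier functions, at a cost equal to its number of weights. With general $H$, we can form "$f(hx)=1$ for some $h\in H$" or "for all $h\in H$", or compare the proportion of such $h$ with a constant, at cost $O(1)$. In every construction below, only the weights depend on the target function.

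We need the following form of the table look-up of Nechiporuk and Lupanov.

**LEMMA 5.2.** *For $R=2^r$, there is an ordinary threshold circuit with $O(R^2)$ weights that can compute every map $T:\{0,1\}^{2r}\to\{0,1\}^r$.*

*Proof.* Read the input as a pair of integers $0\le i,j<R$, and pad the values of $T$ to $r+1$ bits. For each $i$ there are injections $p_i,q_i$ into $\{0,1\}^{r+1}$ with $T(i,j)=p_i(j)\oplus q_i(j)$. Indeed, if the values are chosen in turn, at most $2(R-1)$ of the $2R$ candidates for $p_i(j)$ are excluded.

Compute all the indicators $[i=i']$. For each string $s$,

$$[p_i(j)=s]=\Big[j=\sum_{i'}w_{s,i'}[i=i']\Big],$$

where $w_{s,i'}=p_{i'}^{-1}(s)$, or $-1$ if this is undefined. Each such test needs $O(R)$ weights, and the bits of $p_i(j)$ are disjunctions of the tests. Treat $q_i$ likewise and add modulo 2. ∎

### 5.2. *Symmetric Functions*

Storing labels in the binary digits of a weight is a standard device for networks with real valued nodes (Bartlett *et al.*, 1998). A threshold node, however, cannot pass on the unread digits. We instead rearrange the input until it spells them out.

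**PROPOSITION 5.3.** *Let $G\le\Gamma$, and let $\pi:G\to A_m$ be a surjective homomorphism, where $m\ge3$. Suppose that $z:Q\to\{0,1\}^m$ satisfies $z(gx)=\pi(g)z(x)$ for $g\in G$, and that $z_1$ is in a program. Then an arbitrary Boolean function $F(|z(x)|)$ can be appended at cost $O(1)$, using only subgroups that contain $\ker\pi$.*

*Proof.* Every $z_j$ is a translate of $z_1$, and subgroups of $A_m$ can be replaced by their inverse images. So it suffices to treat $G=A_m$ and $z=x$. Any one value of $|x|$ can be recognised at cost $O(1)$, so we may assume that $m$ is large.

*Layout.* Set aside $L=\lfloor(m-4)/6\rfloor$ *cells*, each consisting of three pairs of coordinates. Write $y_i,r_i,c_i$ for the first bits of the three pairs in cell $i$. A cell is *active* if each pair reads 01 or 10, and *blank* if all six bits are zero. Of the remaining coordinates, designate two as *spare* and two as *dummy*.

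Call a string *well formed* if, for some $1\le\ell<L$, the first $\ell$ cells are active, the others are blank, and all remaining coordinates except possibly the spare ones are zero. Its weight is $3\ell+s$, where $s\in\{0,1,2\}$ is the number of ones in the spare coordinates. Each weight from 3 to $3L-1$ arises from exactly one pair $(\ell,s)$.

The cyclic shift of the cells is an even permutation. Using the group it generates, we can compare with any constant the number of cyclically adjacent pairs of cells having a given property, at cost $O(1)$. This lets us test well-formedness. Besides checking the boundedly many remaining coordinates, we require that:

- every cell is active or blank;
- cell 1 is active and cell $L$ is blank;
- exactly one blank cell is cyclically followed by an active cell.

*Comparison.* Put $\bar y=\sum_i y_i2^{-i}$ and $\bar r=\sum_i r_i2^{-i}$. Let $H_c$ be the group that swaps the $c$-pairs independently, swapping the dummy pair as well whenever this is needed to make the permutation even. Define $H_r$ similarly. Both groups preserve well-formedness.

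On a well formed string $c_{\ell+1}=0$. The equations

$$c_i=\operatorname{majority}(y_i,\,1-r_i,\,c_{i+1})\qquad\text{for all active cells }i$$

then have a unique solution, in which $c_1=[\bar r<\bar y]$. Asking whether some element of $H_c$ produces a solution with $c_1=1$ computes $[\bar r<\bar y]$ at cost $O(1)$. Exchanging the roles of $r$ and $y$ and negating gives $[\bar r\le\bar y]$.

Under $H_r$, the number $\bar r$ is uniformly distributed on the multiples of $2^{-\ell}$ in $[0,1)$. The averages of our two functions over $H_r$ are therefore $\bar y$ and $\bar y+2^{-\ell}$. For any three numbers $\theta_0,\theta_1,\theta_2$, we can thus test at cost $O(1)$ whether

$$\bar y\le\theta_s<\bar y+2^{-\ell}.\tag{2}$$

*Output.* Take $\theta_s=\sum_{j=1}^{L-1}F(3j+s)2^{-j}$. Condition (2) says that $y_j=F(3j+s)$ for all $j\le\ell$. Also, $y_\ell=1$ exactly when some cell with $y_i=1$ is followed by a blank cell.

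Now ask whether some image of $x$ under $A_m$ is well formed, satisfies (2), and has $y_\ell=1$. Since $A_m$ is transitive on the strings of each weight, the answer is $F(|x|)$ when $3\le|x|\le3L-1$, and zero otherwise. The same construction on the complemented input handles $3\le m-|x|\le3L-1$. Only boundedly many values of $|x|$ remain, and we treat them individually. ∎

### 5.3. *Arbitrary Invariant Sets*

For a general group we use a hash function to make the members of an orbit spell out all possible strings of digits. An orbit can then read about as many digits as the logarithm of its size. Labels are recovered from the digits by linear equations, as in the retrieval structures of Dietzfelbinger and Pagh (2008).

**PROPOSITION 5.4.** *For every nonempty invariant $Y$, we have $U(Y)=O(\kappa(Y)+d^3)$.*

*Proof.* Write $\kappa=\kappa(Y)$. Let $K=4^r$ be the least power of 4 with $K\ge64(\kappa+d)$. Put

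$$\beta(x)=\max\{0,\lfloor\log|\Gamma x|\rfloor-4r\},\qquad \lambda(x)=\beta(x)+10r,\qquad D=d+10r.$$

Since $\kappa\le2^d$, we have $D=O(d)$. Also $M(Y)\le\kappa(d+1)\le K^2$. The orbits in $Y$ with $\beta\le\beta_0$ thus contain at most $2^{\beta_0+8r+1}$ strings altogether. By the definition of $\kappa$, for each value $\lambda_0$ of $\lambda$,

$$\text{at most }\kappa\lambda_0\text{ orbits in }Y\text{ have }\lambda\le\lambda_0.\tag{3}$$

*Invariants.* Let $c(x)$ be the lexicographically greatest member of $\Gamma x$. We extract it one bit at a time, much as Bhattacharyya (2026) does for multisets. Namely, $c_i(x)=1$ exactly when some $g\in\Gamma$ satisfies $(gx)_i=1$ and $(gx)_j=c_j(gx)$ for all $j<i$. The total cost is $O(d^2)$. The average of $[gx=c(gx)]$ over Γ is $1/|\Gamma x|$, so each indicator $[\beta(x)\ge j]$ then costs $O(1)$.

*Hashing.* Regard $Q$ as a subset of the field with $2^D$ elements. Choose three independent random polynomials $h_1,h_2,h_3$ of degree less than $2D$ over this field. The values of each are $2D$-wise independent and uniform in $\{0,1\}^D$. Each can be evaluated by a Boolean circuit of size $O(D^3)$. Define:

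- the *address* $a(x)$, consisting of the first $2r$ bits of $h_1(c(x))$;
- the vector $u(x)\in\mathbb F_2^D$, obtained from $h_2(c(x))$ by setting all bits after the first $\lambda(x)$ to zero;
- the string $v(x)$, consisting of the first $\beta(x)$ bits of $h_3(x)$, padded with zeros to length $d$.

Both $a$ and $u$ are constant on orbits. We claim that the polynomials can be fixed so that:

(i) for each address, the vectors $u$ of the orbits in $Y$ with that address are linearly independent;

(ii) on each orbit in $Y$, the first $\beta$ bits of $v$ take all $2^\beta$ values.

For (i), order the orbits by nondecreasing $\lambda$. Consider one orbit, and put $j=\lceil\lambda/2\rceil$. By (3), the probability that at least $j$ earlier orbits share its address is at most

$$\left(\frac{e\kappa\lambda}{jK}\right)^j\le2^{-\lambda/2}.$$

Condition on addresses for which fewer than $j$ do so. The probability that its vector lies in the span of theirs is then at most $2^{j-1-\lambda}\le2^{-\lambda/2}$. Since $\lambda\ge10r$ and $r\ge3$, condition (i) fails with probability at most $2K^22^{-5r}\le1/4$.

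For (ii), fix an orbit with $\beta>0$ and a string of length $\beta$. The expected number of members of the orbit that produce this string is $\mu\ge K^2\ge16D$. By Theorem 3.2 with $k=2D$, the probability that there are none is at most $8(4D/\mu)^D\le8\cdot4^{-D}$. There are at most $2^d$ pairs of an orbit and such a string. So (ii) fails with probability less than $1/4$, and the claim follows.

*Storage.* Let $f$ be an invariant function on $Y$. By (i), there are words $T_a\in\mathbb F_2^D$, one for each address, such that

$$u(x)\cdot T_{a(x)}=f(x)\qquad(x\in Y).$$

Ten copies of Lemma 5.2 supply the string $t(x)$ of the first $10r$ bits of $T_{a(x)}$, at cost $O(K)$. Let $\theta_a\in[0,1)$ be the $d$-digit binary fraction formed by the remaining bits of $T_a$.

The indicators $[a(x)=a]$ cost $O(K)$ in all. Moreover, $2^{-\beta(x)}=1-\sum_{j=1}^d2^{-j}[\beta(x)\ge j]$. Hence two threshold steps, of cost $O(K+d)$, test whether

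$$0\le\sum_a\theta_a[a(x)=a]-\sum_{j=1}^d2^{-j}v_j(x)<2^{-\beta(x)}.\tag{4}$$

This holds exactly when $v(x)$ agrees with the first $\beta(x)$ digits of $\theta_{a(x)}$.

By (ii), every orbit in $Y$ has a member satisfying (4). At any such member, the inner product of $u(x)$ with the concatenation $(t(x),v(x))$ is $f(x)$, because $u(x)$ vanishes after position $10r+\beta(x)$. The last step asks whether some image of the input under Γ satisfies (4) and has inner product 1. The total cost is $O(K+D^3)$. ∎

### 5.4. *Groups with Few Orbits*

The term $d^3$ is too large for Theorem 2.1 when $M<d^4$. Groups with so few orbits are known to involve large alternating groups (Babai *et al.*, 1992; Babai and Pyber, 1994). We prove the form of this fact that we need.

**LEMMA 5.5.** *Suppose that $M\le d^4$ and $d$ is sufficiently large. There are a subgroup $G\le\Gamma$ of bounded index and $m=\Omega(d)$ disjoint sets of coordinates, called columns, of a common bounded size $b$, with the following properties. The group $G$ permutes the columns and induces $A_m$ on them. So does the subgroup $G_1$ of $G$ that fixes every coordinate outside the columns.*

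*Proof.* If the orbits of Γ on coordinates have sizes $d_i$, then $\prod(d_i+1)\le M$. So there are at most $4\log d$ of them, and at most four are *long*, meaning of size at least $d^{0.9}$. The short orbits contain $o(d)$ points altogether, and the longest orbit has at least $d/5$.

Consider an invariant partition of a long orbit into $u$ parts of size $v$. The multiset of the numbers of ones in the parts is an invariant with $\binom{u+v}{v}$ values. If $u,v\ge10$, this number is at least $d^{4.5}/10!>M$. Hence $\min(u,v)\le9$.

Take an unrefinable chain of invariant partitions from the singletons to the whole orbit. Consider the last partition whose parts have size at most 9, and call its parts *blocks*. The next partition has at most 9 parts, which we call *regions*. The stabiliser of region $t$ acts primitively on its $m_t\ge d^{0.9}/81$ blocks. This primitive group has at most $9d^4$ orbits on sets of blocks, so its order is at least $2^{m_t}/(9d^4)$. By Theorem 3.3 it contains $A_{m_t}$.

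There are at most 36 regions in all. Let $G$ be the subgroup that stabilises every region and permutes its blocks evenly. Its index is bounded. A proper subgroup of $A_{m_t}$ has index at least $m_t$, so each action $\pi_t:G\to A_{m_t}$ is surjective.

Choose region 1 in the longest orbit, and put $\pi=\pi_1$ and $m=m_1\ge d/405$. Call region $t$ *linked* if $\ker\pi_t=\ker\pi$. All automorphisms of $A_m$ are induced by $S_m$, so the blocks of each linked region can be numbered to make $\pi_t=\pi$. Let column $j$ be the union of the $j$th blocks of the linked regions.

Choose a prime in $(m/2,m]$. The pointwise stabiliser in $G$ of the short orbits is normal, and its index is not divisible by this prime. By simplicity of $A_m$, its image under $\pi$ is all of $A_m$.

For an unlinked region $t$, we have $\pi(\ker\pi_t)=A_m$, since the two kernels are distinct maximal normal subgroups. Blocks have size at most 9, so the index in $\ker\pi_t$ of the pointwise stabiliser of the region is not divisible by our prime. This stabiliser therefore also maps onto $A_m$.

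Finally, if two normal subgroups map onto $A_m$, then so does their commutator, and hence their intersection. Intersecting all the pointwise stabilisers above gives $\pi(G_1)=A_m$. ∎

**PROPOSITION 5.6.** *If $M\le d^4$ and $d$ is sufficiently large, then $U(Q)=O(M/d)$.*

*Proof.* Apply Lemma 5.5, and let $Z$ be the set of coordinates outside the columns. Suppose that $g\in G_1$ induces an $\ell$-cycle on the columns, with $\ell$ coprime to $b!$. Raise $g$ to a power that is 1 modulo $\ell$ and 0 modulo $b!$. The result induces the same cycle, has order $\ell$, and fixes all other columns pointwise. Call such an element a *clean* $\ell$-cycle.

Fix a bounded prime $p>\max(b,3)$, and let $P$ be the group generated by all clean $p$-cycles. It is normal in $G$ and induces $A_m$.

*Counting orbits.* A *letter* is a column together with a binary string on it. Call the orbits of $P$ on letters *colours*. Every colour occurs in every column, and the number $q$ of colours satisfies $2\le q\le2^b$. The subgroup $G^*$ of $G$ preserving each colour has bounded index and contains $P$.

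Let $\mathcal R$ be a set of representatives for the orbits of $G^*$ on $\{0,1\}^Z$. Let $n_\alpha(x)$ be the number of columns of colour $\alpha$ in $x$. The vector $(n_1,\dots,n_q)$ and the orbit of $x|_Z$ are invariants of $G^*$ that can be prescribed independently. Hence

$$\binom{m+q-1}{q-1}|\mathcal R|=O(M).\tag{5}$$

*Changing one letter.* Join two letters when a clean $p$-cycle takes one to the other. There are $m2^b$ letters, and every closed neighbourhood contains at least $m$, since it meets every column. Vertices spaced three apart on a shortest path have disjoint closed neighbourhoods. Thus each component has diameter at most $3\cdot2^b$. Two letters of the same colour are therefore related by an element of $P$ supported on at most $t=3p2^b$ columns.

Choose $m'\equiv1\pmod{2\cdot b!}$ with $t\le m-m'=O(1)$. Let $E$ be the union of the last $m-m'$ columns. Take two letters of the same colour in a column $j\le m'$, and an element relating them as above. The clean $p$-cycles avoiding $j$ fix that column pointwise and induce $A_{m-1}$ on the others. Conjugating by a product of them moves the rest of the element's support into $E$. So we can change the letter in column $j$ to any other of its colour, disturbing nothing else outside $E$.

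*Standard strings.* Take a clean cycle $\sigma\in P$ inducing $(1\,2\,\cdots\,m')$. Choose one letter of each colour in column 1, and call their images under $\langle\sigma\rangle$ *standard*. Each of the first $m'$ columns has exactly one standard letter of each colour. Call $x$ *standard* if these columns hold standard letters in nondecreasing order of colour and $x|_Z\in\mathcal R$.

Every orbit contains a standard string. First use $G^*$ to adjust $x|_Z$. Then use $P$ to sort the colours, correcting the parity among the columns in $E$. Finally, change the letters one at a time.

A standard string is determined by $x|_E$, $x|_Z$ and $n_1,n_3,\dots,n_q$, since the colour counts sum to $m$.

*The program.* Using $\langle\sigma\rangle$, we test at cost $O(1)$ that the first $m'$ letters are standard. Their colours are sorted exactly when the number of cyclic descents equals the indicator of a descent from column $m'$ to column 1. This test also costs $O(1)$. So does testing a given value of $x|_E$ or, by averaging over $P$, of any $n_\alpha$.

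All the tests $[x|_Z=y]$, for $y\in\mathcal R$, together cost $O(|\mathcal R|)$. To see this, let $a_y(x)=[x|_Z\ge y]$ in the coordinatewise order. Deleting a one from $y$, say at position $i$, gives $g^{-1}y'$ for some $g\in G^*$ and $y'\in\mathcal R$. Then

$$a_y(x)=x_i\wedge a_{y'}(gx).$$

Taken in order of weight, the functions $a_y$ cost $O(1)$ each. The tests $[x|_Z\le y]$ are obtained dually.

For each choice of $x|_E$, $x|_Z\in\mathcal R$ and $n_3,\dots,n_q$, the target on standard strings is a function of $n_1$ alone. Compute it by Proposition 5.3, with the group $P$ and $z_j=[\text{column }j\text{ has colour }1]$. Conjoin it with the tests for this choice and for standardness, and take the disjunction over all choices. The last step asks whether some image of the input under Γ is accepted. By (5), the total cost is

$$O(|\mathcal R|\,m^{q-2})=O(M/m)=O(M/d).\qquad∎$$

## 6. PROOF OF MAIN RESULTS

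*Proof of Theorem 2.2.* A network universal on $Y$ computes $2^{M(X)}$ functions on each nonempty invariant $X\subseteq Y$. Lemma 4.1 gives $W\ge M(X)/\log(2|X|)$. The upper bound is Proposition 5.4. ∎

*Proof of Theorem 2.1.* Taking $X=Q$ gives the lower bound. Lemma 4.2 says that $\kappa(Q)\le36M/d$, so Theorem 2.2 gives $U(Q)=O(M/d+d^3)$. This suffices when $M\ge d^4$. Since $M>d$, it also suffices when $d$ is bounded. Proposition 5.6 covers the remaining case. ∎

*Proof of Theorem 2.3.* A shattered set of size $V$ meets $V$ different orbits, so $V\le M$. Applying Lemma 4.1 to their union gives $V\le W\log(2V\omega)$. Since $\log V\le V/(2W)+\log(2W)$, we obtain $V\le2W\log(4W\omega)$.

For the lower bound, Theorem 2.2 lets us choose an integer $k=\Theta(W)$, with $k\ge d^3$, such that $\kappa(Y)\le k$ implies $U(Y)\le W$. Let $s\ge1$, and suppose that $B$ orbits have size at least $s$. Let $Y$ be the union of

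$$\min\{B,\lfloor k\log(ks)\rfloor\}\tag{6}$$

of them. An invariant subset of $Y$ has either at most $k$ orbits or more than $ks$ elements. In both cases its ratio in the definition of $\kappa$ is at most $k$. So some network with at most $W$ weight classes has VC dimension at least (6).

If $\omega\le k^{1000}$, the choice $s=1$, $B=M$ proves the theorem. Otherwise take $s=\omega^{1/1000}>k$. Then $d>1000$ and $\log(ks)\ge\log(k\omega)/1000$. It remains to bound $B$.

If $M\le s^5$, the orbits of size less than $s$ contain at most $s^6\le2^{6d/1000}$ strings. Lemma 4.2 then gives $B\ge M/2$. If $M>s^5$, Lemma 4.3 gives

$$B\ge\frac{s^3}{2d}\ge kd\ge\tfrac12k\log(k\omega).$$

In either case (6) has the required order. ∎

*Proof of Theorem 2.4.* The stabiliser of a node induces a subgroup of $S_d$ of index at most $N$. Lemmas 4.1 and 4.4 give $d+1=O(W(\log d+\log N/\log d))$, which proves the lower bound.

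For the upper bound put $k=\min\{d,\lfloor\log N/\log d\rfloor-2\}$. If $k\le\log d$, use $H=S_d$ in every step. Successive thresholds give the binary digits of $|x|$ at cost $O(\log^2d)$. Cut the table of the target into words whose length is a power of two between $\frac18\log d$ and $\frac14\log d$. Fetch the relevant word by Lemma 5.2 and select the required bit. The cost and the number of nodes are both $O(d/\log d)$.

If $k>\log d$, let $H_0$ be the symmetric group on the last $d-k$ coordinates. Cover $\{0,\dots,d\}$ by $O(d/k)$ intervals $[s,s+k]$ with $0\le s\le d-k$. For each interval, test whether the last $d-k$ coordinates contain exactly $s$ ones. When they do, the target is a function of the number of ones among the first $k$. Compute it by Proposition 5.3 with $G=A_k\times H_0$, and conjoin it with the test. Take the disjunction over the intervals, and then over $S_d$.

The cost is $O(d/k)$. Every step can use a subgroup containing $H_0$, so there are $O(d^{k+1})$ nodes. For large $d$ this is at most $N$. ∎

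## 7. CONCLUSION

On binary inputs, counting state sequences on invariant sets determines the number of weight classes needed for universality, up to a constant factor and an additive $O(d^3)$. On the whole cube no additive term is needed, whatever the group.

Our networks have $N\le W|\Gamma|$. Consequently, if some input vector has trivial stabiliser and $Cd^3\le W\le M/d$, they attain the order $W\log N$ of Shawe-Taylor's bound. For $S_d$, Theorem 2.4 shows that universality with boundedly many weight classes requires $d^{\Omega(d)}$ nodes. The product $W\log N$ then exceeds the VC dimension by a factor of order at least $\log d$.

We have not determined the largest VC dimension for a general group when $W$ is below order $d^3$. It would also be interesting to extend the trade-off of Theorem 2.4 to other groups, and to know whether Theorem 2.1 holds for networks of bounded depth.
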